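# How Much Memory Does a Probing Schedule Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the role of memory in the *Schedule Optimization* problem, where a monitor probes one of $n$ nodes per step in order to discover randomly generated items quickly. A memoryless schedule can cost almost twice the optimum. We ask what a randomized schedule with $m$ states can achieve.

For known generating rates, the worst-case approximation ratio is $2-(4-2\sqrt2+o(1))\,m/n$ when $1\ll m\ll n$, and $1+\Theta(n/m)$ when $n\le m\le 2^{n/2}$. Thus $\log_2(n/\epsilon)\pm O(1)$ bits are necessary and sufficient for ratio $1+\epsilon$. The first estimate rests on a sharp inequality for Markov chains with labelled transitions.

For unknown rates, exponentially more bits are needed. The best ratio with $b$ bits is $\Theta(n/b)$ for $2\log_2 n\le b\le n$. For $1/n\le\epsilon\le1/2$, ratio $1+\epsilon$ takes $\frac n2\log_2\frac1\epsilon\pm O(n\log\log\frac4\epsilon)$ bits.

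## 1 Introduction

Mahmoody, Kornaropoulos and Upfal [14] consider $n$ nodes that generate items at individual rates, and a monitor that probes nodes so as to keep few items undiscovered. They analyze three kinds of schedules. Their memoryless schedule remembers nothing and is within a factor of 2 of the optimum. Their cyclic schedule remembers a position in a possibly very long cycle. Their adaptive schedule learns the rates with $n$ unbounded counters.

This leaves a natural question: *what is the best schedule that carries only a given number of bits from one step to the next?* The question has two versions.

*Known Rates.* A polling controller is built for a fixed system. It needs memory only to space its probes evenly.

*Unknown Rates.* A single crawler must perform well on every system. Its memory must also hold what it has learned.

### 1.1 Our Contribution

We answer both versions for one probe per step. Let $\rho(n,m)$ and $\rho^*(n,m)$ be the best worst-case ratios attainable with $m$ states when the rates are known and unknown, respectively.

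We first prove a sharp inequality that limits how evenly $m$ states can space the probes of $n$ nodes (Theorem 1). It implies that, for a schedule that ignores its observations, $m$ states are worth no more than halving the rates of the $m-1$ busiest nodes.

Next we show that a cyclic schedule of period $m$ achieves ratio $1+5n/m$ (Theorem 2). This reduces the period needed for ratio $1+\epsilon$ from the $O(n^2/\epsilon)$ of [12] to $O(n/\epsilon)$. We find the leading constant of $2-\rho(n,m)$ for small memory (Theorem 3). We also show that $\Omega(n/\epsilon)$ states are necessary, even with randomization and feedback (Theorem 4).

Finally, we prove the bounds for unknown rates stated in the abstract (Theorem 5). In particular, one machine with $O_\epsilon(n)$ bits is within $1+\epsilon$ of the true optimum on every generating vector. The adaptive schedule of [14] uses unbounded memory and reaches only the memoryless optimum.

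As usual in finite-memory learning, we count states and do not charge for the transition table. All costs are long-run averages, and our adaptive machine may converge very slowly.

## 2 Related Work

With known rates, the objective is that of *Broadcast Scheduling* and *Maintenance Scheduling* [3, 4], and it reappears as weighted *Age of Information* [11, 1]. The square-root lower bound goes back to Ammar and Wong [3]. Bar-Noy et al. [5] gave a $9/8$-approximation. The closest work is the approximation scheme of Kenyon, Schabanel and Young [12], whose output has period $O(n^2/\epsilon)$. Like them, we cut a window out of a long schedule and insert a probe of every node. They insert these probes consecutively, whereas we interleave them. Our Lemma 3 is a variant of their group round-robin. We know of no earlier lower bounds on the number of states for this objective.

*Kemeny's Constant*, the mean time to reach a state drawn from the stationary distribution, is at least $(n+1)/2$ for an $n$-state chain when return times are counted [13]. Theorem 1 extends this to $n$ labels on the transitions of an $m$-state chain, using a form of Foster's theorem on effective resistances [8]. John et al. [10] bound the Kemeny constant of a lifted chain in terms of conductance. Aldous and Shepp [2] bound the regularity of a single waiting time by the number of states. In our problem $n$ waiting times share the same states.

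*Finite-Memory Learning* began with Robbins [15] and Hellman and Cover [9]; see the survey [6]. From Robbins we borrow the rule of abandoning an option after a run of failures. Work on learning to crawl [16] studies regret and does not restrict memory. Our exponent $n/2$ has the same origin as the exponent in Dudley's approximation of convex bodies by polytopes [7].

## 3 Model and Problem Definition

There are $n$ nodes and a *generating vector* $\pi\in(0,1]^n$. At each step node $i$ generates a Bernoulli or Poisson number of items with mean $\pi_i$, independently of everything else. At step $t$ the schedule probes a node $X_t$ and finds all undiscovered items generated there before $t$. We write $s_i=\sqrt{\pi_i}$, $s(U)=\sum_{i\in U}s_i$ and $S=s([n])$.

**Definition 1 (Cost).** Let $\tau_i(t)$ be the time since the last probe of $i$ strictly before $t$, or $t$ if there was none. Then
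$$\mathrm{cost}(\mathcal S,\pi)=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\sum_i\pi_i\,\mathbb E[\tau_i(t)],$$
and $\mathrm{opt}(\pi)$ is the infimum over all schedules, with unlimited memory.

This is the average expected number of undiscovered items even if the schedule reacts to what it finds, because an item has no influence until it is found. The formula depends on the schedule only through the law of its probes. Hence $\mathrm{opt}(\eta\pi)=\eta\,\mathrm{opt}(\pi)$.

**Definition 2 (Finite-State Schedule).** An *$m$-state schedule* has at most $m$ states. In state $Y_t$ it draws $X_t$ from a distribution depending on $Y_t$. It then draws $Y_{t+1}$ from a distribution depending on $Y_t$, $X_t$ and the number of items found. It is *static* if it ignores this number.

Memoryless schedules are the case $m=1$. The best one probes $i$ with probability $s_i/S$ and costs $S^2$ [14]. A cyclic schedule of period $m$ is a static $m$-state schedule.

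**Definition 3 (Ratios).** With $\mathcal S$ ranging over $m$-state schedules,
$$\rho(n,m)=\sup_\pi\inf_{\mathcal S}\frac{\mathrm{cost}(\mathcal S,\pi)}{\mathrm{opt}(\pi)},\qquad \rho^*(n,m)=\inf_{\mathcal S}\sup_\pi\frac{\mathrm{cost}(\mathcal S,\pi)}{\mathrm{opt}(\pi)}.$$

A nonempty interval of steps is *$i$-free* if it contains no probe of $i$. Thus $\tau_i(t)-1$ counts the $i$-free intervals ending at $t-1$.

A *window law* of length $L$ is a limit point, as $T\to\infty$, of the law of $L$ consecutive steps starting at a uniform time in $[1,T]$. Under a window law, subintervals of equal length have the same distribution. If $q_{i,r}$ is the probability that a given subinterval of length $r$ is $i$-free, then
$$\mathrm{cost}(\mathcal S,\pi)\ge\sum_i\pi_i\Big(1+\sum_{r=1}^Lq_{i,r}\Big).\tag{1}$$

The states of a static schedule form a Markov chain. A *component* is a closed irreducible class of this chain, run in stationarity. By (1), a static schedule costs at least as much as its cheapest component.

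In a component, let $p_i=\Pr[X_t=i]$, and let $\omega_i$ be the expected number of steps up to and including the next probe of $i$. The cost is $\sum_i\pi_i\omega_i$. We consider only components of finite cost, so all $p_i>0$. If $G_i$ is the *gap* from a probe of $i$ to the next one, Kac's formula and length-biasing give
$$\mathbb E[G_i]=\frac1{p_i},\qquad \omega_i=\frac12+\frac{p_i}2\mathbb E[G_i^2]\ge\frac1{2p_i}.\tag{2}$$

The next lemma is standard in spirit, and its lower bound is that of [3].

**Lemma 1.** $\frac12S^2+\frac12\sum_i\pi_i\le\mathrm{opt}(\pi)\le\frac12S^2+\sum_i\pi_i$.

*Proof.* If $i$ is probed $n_i$ times in $T$ steps, convexity gives $\sum_{t\le T}\tau_i(t)\ge\frac T2+\frac{T^2}{2(n_i+1)}$. Since $\sum_i(n_i+1)=T+n$, Cauchy–Schwarz gives the lower bound.

For the upper bound, scale so that $S=1$. Give node $i$ marks at the real points $(k+\theta_i)/s_i$, $k\ge0$, with independent uniform $\theta_i\in[0,1]$. Probe in the order of the marks.

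Between two given consecutive marks of $i$, the number of marks of $j$ has mean $s_j/s_i$ and takes at most two consecutive values. Its variance is therefore at most its mean. These numbers are independent given $\theta_i$. So each gap $G$ of $i$ has mean $1/s_i$ and variance at most $1/s_i$. Gaps are bounded, and $i$ has $s_iT+O(1)$ of them in $T$ steps. The average of $\mathbb E[\tau_i]$ is thus $s_i\mathbb E[G(G+1)]/2\le\frac1{2s_i}+1$. ∎

The *silent version* of a schedule is the static schedule that acts as though every probe found nothing.

**Lemma 2.** Let $\mathcal A_k$ be $m$-state schedules whose silent versions converge entrywise to $\mathcal S$, and let $\eta_k\to0$. Then $\liminf_k\mathrm{cost}(\mathcal A_k,\eta_k\pi)/\eta_k$ is at least the cost on $\pi$ of the cheapest component of $\mathcal S$.

*Proof.* Pass to a subsequence attaining the lower limit, and fix $L$. Take a window law of $\mathcal A_k$ on $\eta_k\pi$ that also records the states and which probes found items. Let $\mu_k$ be the law of its first state. We may assume $\mu_k\to\mu$.

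Each item is found at most once, so the window contains a nonempty probe with probability at most $L\eta_k\sum_i\pi_i\to0$. The probability of following a given path with all probes empty is at most the probability of that path under the silent version started from $\mu_k$. Hence the window laws converge to the law of $\mathcal S$ started from $\mu$.

The first two states have the same law, so $\mu$ is stationary and the limit is a mixture of components. Apply (1) and let $L\to\infty$, noting that there are finitely many components. ∎

**Corollary 1.** Restricting to static schedules does not change $\rho(n,m)$.

*Proof.* For each $\pi$, apply Lemma 2 to $m$-state schedules that are within a factor $1+1/k$ of the best for $\pi/k$. By compactness, their silent versions converge along a subsequence. ∎

## 4 Results

We begin with a lower bound that holds for every generating vector. We then construct short cyclic schedules and estimate $\rho$ for few and for many states. The last subsection treats unknown rates. Throughout, $\kappa=1-1/\sqrt2$.

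### 4.1 Lower Bound on the Cost of Finite-State Schedules

For a memoryless schedule $p_i\omega_i=1$, while evenly spaced probes bring this product close to $1/2$. The following theorem bounds the total improvement.

**Theorem 1.** For every component with $m$ states there are $\lambda_i\ge0$ with $\sum_i\lambda_i=m-1$ and $p_i\omega_i\ge1-\lambda_i/2$ for all $i$. In particular,
$$\sum_{i=1}^np_i\omega_i\ge n-\frac{m-1}2 .$$
Equality is attained for every $m\le n$.

*Proof.* Let $(Y,X,Y')$ be the state, the probe and the next state in one stationary step. Put $\mathcal E(f)=\frac12\mathbb E[(f(Y')-f(Y))^2]$. By irreducibility, $\mathcal E$ is a positive definite quadratic form on functions modulo constants. Let $f_1,\dots,f_{m-1}$ be an orthonormal basis, and put $R=\sum_k(f_k(Y')-f_k(Y))^2$. Then $\mathbb E[R]=2(m-1)$, which is Foster's identity. By Cauchy–Schwarz, every $f$ satisfies
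$$(f(Y')-f(Y))^2\le R\,\mathcal E(f).\tag{3}$$
Define $\lambda_i=\frac12\mathbb E[R\,\mathbf 1_{X=i}]$.

Fix $i$ and write $I=\mathbf 1_{X=i}$. Let $h(y)$ be the expected number of steps from state $y$ up to and including the first probe of $i$. Then $\omega_i=\mathbb E[h(Y)]$ and
$$h(Y)=1+\mathbb E[h(Y')(1-I)\mid Y].\tag{4}$$
Taking expectations in (4) gives $\mathbb E[h(Y')I]=1$. Hence $V:=\mathbb E[h(Y')^2I]\ge1/p_i$.

Now multiply (4) by $h(Y)$ and take expectations. Since $\mathcal E(h)=\mathbb E[h(Y)^2]-\mathbb E[h(Y)h(Y')]$, we get
$$\begin{aligned}\omega_i&=\mathcal E(h)+\mathbb E[h(Y)h(Y')I]\\&=\mathcal E(h)+V-\mathbb E[h(Y')(h(Y')-h(Y))I]\\&\ge\mathcal E(h)+V-\sqrt{2\lambda_iV\,\mathcal E(h)}\;\ge\;V(1-\lambda_i/2).\end{aligned}$$
The first inequality uses Cauchy–Schwarz and (3). The second completes the square in $\sqrt{\mathcal E(h)}$. This proves the claim when $\lambda_i\le2$, and the claim is trivial otherwise.

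For equality, split the nodes into $m$ nonempty groups. Visit the groups cyclically, probing a uniform member each time. A node in a group of size $k$ has $p_i=1/(mk)$ and $\omega_i=\frac{m+1}2+m(k-1)$. Summing gives $n-(m-1)/2$. ∎

**Corollary 2.** If $\pi_1\ge\dots\ge\pi_n$, every static $m$-state schedule costs at least
$$\Big(\sum_{i<m}\sqrt{\pi_i/2}+\sum_{i\ge m}\sqrt{\pi_i}\Big)^2 .$$

*Proof.* Consider a component and put $a_i=\min(\lambda_i,1)$. By Theorem 1, (2) and concavity, $\sqrt{p_i\omega_i}\ge\sqrt{1-a_i/2}\ge1-\kappa a_i$. Since $\sum_i p_i=1$ and $\sum_i a_i\le m-1$,
$$\sqrt{\mathrm{cost}}\ge\sum_is_i\sqrt{p_i\omega_i}\ge S-\kappa\sum_ia_is_i\ge S-\kappa\sum_{i<m}s_i.\qquad∎$$

**Lemma 3.** Suppose the nodes of $U$ alone have a cyclic schedule of period at most $m$ and cost $C$. Then some static $m$-state schedule for all nodes costs $(\sqrt C+S-s(U))^2$.

*Proof.* Let $\sigma=S-s(U)$, which we may assume is positive. With probability $q$, make one step of the cycle. Otherwise keep the state and probe $i\notin U$ with probability $s_i/\sigma$. The cost is $C/q+\sigma^2/(1-q)$. Take $q=\sqrt C/(\sqrt C+\sigma)$. ∎

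Round-robin on $m$ nodes of rate 1 costs $m(m+1)/2$. So Corollary 2 and Lemma 3 settle the case of equal rates almost exactly.

**Corollary 3.** If all $\pi_i=1$ and $m\le n$, the least cost of a static $m$-state schedule is $(n-\kappa m+\theta)^2$ for some $\theta\in[0.29,0.36]$.

### 4.2 Deterministic $(1+5n/m)$-Approximation Schedule

**Theorem 2.** For every $\pi$ and $m\ge3n$, some cyclic schedule of period $m$ costs at most $(1+5n/m)\,\mathrm{opt}(\pi)$.

*Proof.* Let $\mathcal S$ be any schedule, and draw $x_1\cdots x_L$ from a window law of length $L=m-n$. Put $u_i=\sum_{r\le L}q_{i,r}$. Repeat forever the word
$$\underbrace{1\;x_1\;2\;x_2\cdots x_{n-1}\;n}_{\text{seam}}\;\;\underbrace{x_n\;x_{n+1}\cdots x_L}_{\text{body}} .$$
The body has length $m-2n+1>n$.

Fix $i$ and delete its inserted probe from the cycle. This leaves a linear word made of a piece $A$ of the seam, then the body, then another piece $B$ of the seam, with $|A|+|B|=2n-2$. In the new schedule, $m(\omega_i-1)$ is the number of $i$-free intervals of this word. We bound the expected number of each kind.

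- Intervals inside the body contribute at most $(m-2n+1)u_i$.
- Intervals with exactly one end in the body contribute at most $(2n-2)u_i$. There are $2n-2$ choices for the other end, and the part in the body is an $i$-free prefix or suffix.
- Intervals inside $A$ or inside $B$ contribute at most $n+4nu_i$. Each is a single inserted letter, or one of at most four extensions of an $i$-free interval of $x_1\cdots x_{n-1}$.
- Intervals from $A$ to $B$ contribute at most $nu_i$. There are at most $n^2$ candidates, and the body is $i$-free with probability at most $u_i/n$ because $q_{i,r}$ is nonincreasing in $r$.

Therefore $\mathbb E[\omega_i]\le1+n/m+(1+5n/m)u_i\le(1+5n/m)(1+u_i)$. By (1), some word costs at most $(1+5n/m)\,\mathrm{cost}(\mathcal S,\pi)$. There are finitely many words, so we may take the infimum over $\mathcal S$. ∎

When $\mathcal S$ is cyclic one can try all its windows. Applied to the output of [12], this finds a $(1+\epsilon)$-approximation of period $O(n/\epsilon)$ in polynomial time for fixed $\epsilon$.

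### 4.3 On Schedules with Few States

We now show that equal rates are the worst case, to first order.

**Theorem 3.** If $m\to\infty$ and $\alpha=m/n\to0$, then $\rho(n,m)=2-(4-2\sqrt2+o(1))\,\alpha$.

*Proof.* Note that $4-2\sqrt2=4\kappa$. For rates equal to 1 the optimum is $n(n+1)/2$, so Corollaries 1 and 3 give the lower bound.

For the upper bound, scale so that $S=1$ and fix a small $\delta>0$. If $\sum_i\pi_i\ge\alpha$, Lemma 1 shows that the memoryless schedule has ratio at most $2/(1+\alpha)\le2-4\kappa\alpha$.

So assume $\sum_i\pi_i<\alpha$. Since $\mathrm{opt}(\pi)\ge1/2$, it suffices to find $U$ and $C$ as in Lemma 3 with
$$s(U)-\sqrt C\ge(\kappa-O(\delta))\,\alpha.\tag{5}$$

Let $H=\{i:s_i\ge50/m\}$, so that $|H|\le m/50$. If $s(H)\ge\delta/2$, take $U=H$. Theorem 2 and Lemma 1 give $C\le1.1\,(s(H)^2/2+\alpha)$. Then $s(U)-\sqrt C\ge\delta/8-2\sqrt\alpha$, which implies (5) for small $\alpha$.

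Otherwise, the nodes with $(1-\delta)/n<s_i<50/m$ have total weight at least $\delta/2$. Split them into $O_\delta(\log(1/\alpha))$ classes, in each of which $s_i$ varies by a factor of at most $1+\delta$. Some class has weight at least $\alpha^{1/4}$. By Cauchy–Schwarz it has at least $\alpha^{-1/2}$ nodes.

Let $U$ be this class, or any $m$ of its nodes if it has more than $m$. Then $k=|U|\to\infty$ and $s(U)\ge(1-\delta)\alpha$. Round-robin on $U$ costs
$$C=\frac{k+1}2\sum_{i\in U}s_i^2\le\frac{k+1}{2k}(1+\delta)\,s(U)^2,$$
and (5) follows. ∎

### 4.4 On Schedules with Many States

Equal rates need only $n$ states. Other generating vectors need many more.

**Theorem 4.** There is an absolute constant $\gamma_0>0$ such that $\rho(n,m)\ge1+\gamma_0\,n/m$ for all large $n$ and $n\le m\le2^{n/2}$.

Our instance forces a good schedule to pass through $B$ phases, and to know its position in a tour of $N$ nodes in most of them.

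Let $B=2^j$ and $n=j+N$. The *heavy* nodes $l=1,\dots,j$ have $T_l=2^l$, and the $N$ *light* nodes have $T_i=BN$. Set $\pi_i=T_i^{-2}$, so that $S=1$.

One can probe node $l$ at the odd multiples of $2^{l-1}$, and the light nodes in turn at the multiples of $B$. All gaps of node $i$ then equal $T_i$, and the cost meets the lower bound of Lemma 1. Hence $\mathrm{opt}=\frac12+\frac12\sum_i\pi_i\le1$. Expanding the square and using (2), every component satisfies
$$\mathrm{cost}=\mathrm{opt}+\frac12\sum_iD_i,\qquad D_i=p_i\,\mathbb E[(G_i/T_i-1)^2].$$

Let $\gamma>0$ be a small absolute constant. We will show that no component has
$$m\le\gamma BN\quad\text{and}\quad\mathrm{cost}\le(1+\gamma/B)\,\mathrm{opt}.\tag{6}$$
Assume that one does, so that $\sum_iD_i\le2\gamma/B$. We run it in stationarity over all integer times. All implied constants below are absolute.

Call a gap of $i$ *bad* if $|G_i-T_i|\ge T_i/2$. For a bad gap, $d=(G_i/T_i-1)^2$ satisfies $1\le4d$ and $G_i\le6T_id$. We regard a gap as a closed interval of steps. For any fixed interval of $L$ steps,
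$$\mathbb E[\text{number of bad gaps of $i$ meeting it}]\le p_i\mathbb E[(G_i+L)\mathbf 1_{\rm bad}]\le(6T_i+4L)D_i.\tag{7}$$

**Lemma 4.** With probability $1-O(\gamma)$, the light probes in $[-B,B]$ occupy exactly one residue class modulo $B$. The total frequency $p$ of light probes satisfies $Bp=1+O(\sqrt\gamma)$.

*Proof.* By (7), with probability $1-O(\gamma)$ no bad gap of a heavy node meets $[-5B,5B]$. Assume this, and let $I_l=[-5B+4\cdot2^l,\,5B-4\cdot2^l]$. We claim that the steps of $I_l$ not used by nodes $1,\dots,l$ form one residue class modulo $2^l$.

This is trivial for $l=0$. A gap of node $l$ that meets $I_l$ has length strictly between $2^{l-1}$ and $3\cdot2^{l-1}$, so it lies in $I_{l-1}$. By induction its length is a multiple of $2^{l-1}$, and so equals $2^l$. Node $l$ therefore takes every second available step of $I_l$, which proves the claim. Finally, $I_j=[-B,B]$.

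For the frequency, Jensen's inequality gives $D_i\ge(1/T_i-p_i)^2/p_i$. Summing over light nodes and applying Cauchy–Schwarz yields $(1-Bp)^2\le2\gamma Bp$. ∎

Let $V_t$ be the least $v\ge0$ such that $X_{t+v}$ is light. The next lemma finds a small set of states that announces almost all light probes.

**Lemma 5.** There are an integer $v\geq0$ and a set $A$ of states, with $1\le|A|\le3\gamma N$, such that
$$e:=\Pr[Y_t\in A,\,V_t\ne v]\quad\text{and}\quad e':=p-\Pr[Y_t\in A,\,V_t=v]$$
are both $O(\sqrt\gamma/B)$.

*Proof.* By Lemma 4, a guess in $\{0,\dots,B-1\}$ computed from the probes before $t$ equals $V_t$ with probability $1-O(\gamma)$. Given $Y_t$, those probes are independent of $V_t$. So the most likely value $\phi(Y_t)\in\{0,\dots,B-1\}$ of $V_t$ given $Y_t$ is at least as good a guess.

Let $A_v=\phi^{-1}(v)$, and let $e_v,e'_v\ge0$ be the corresponding errors. Then
$$\sum_v|A_v|\le\gamma BN,\qquad\sum_ve_v=O(\gamma),\qquad\sum_ve'_v=Bp-\Pr[V_t=\phi(Y_t)]=O(\sqrt\gamma).$$
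For some $v$, both $|A_v|$ and $e_v+e'_v$ are at most three times their averages. This $A_v$ is nonempty because $e'_v<p$. ∎

**Lemma 6.** There are absolute constants $\beta,\beta'>0$ with the following property. Take $a$ independent sequences, $1\le a\le\beta'N$, each i.i.d. with its own distribution on $[N]\cup\{\text{blank}\}$. With probability greater than $3/4$, every choice of prefixes of total length $6N$ misses more than $\beta N$ elements of $[N]$.

*Proof.* Let $q_y$ be the distribution of sequence $y$, and fix prefix lengths $k_y$. At most $a\le N/4$ elements $i$ have $q_y(i)>1/2$ for some $y$. At most $N/2$ have $\sum_yk_yq_y(i)>12$. Since $1-q\ge4^{-q}$ for $0\le q\le1/2$, every other element is missed with probability at least $4^{-12}$.

The expected number missed is thus at least $2\beta N$, where $\beta=4^{-13}/2$. Changing one draw changes this number by at most 1. By the bounded differences inequality, it is at most $\beta N$ with probability at most $e^{-\beta^2N/3}$.

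There are at most $(7eN/a)^a\le e^{N\beta'\ln(7e/\beta')}$ choices of the lengths. Since $N\ge1/\beta'$, a union bound finishes the proof for small $\beta'$. ∎

*Proof of Theorem 4.* Cut the run into *excursions* at the times when $Y_t\in A$. Label each excursion by its first light probe, or by a blank if it has none.

If $Y_t\in A$ and $V_t=v$, the probe at time $t+v$ is a label. So light probes that are not labels occur at rate at most $e'$. Excursions start at rate at most $p+e$.

Fix an interval $J$ of $2BN$ steps. The following bounds hold in expectation.

- At most $3N$ excursions start in $J$.
- At most $28\gamma N$ light nodes are not probed in $J$. This follows from (7), since each such node has a bad gap meeting $J$.
- At most $1+2BNe'=O(\sqrt\gamma N)$ light probes in $J$ fail to be labels of excursions starting in $J$. Here we used $1\le3\gamma N$.

By Markov's inequality, with probability at least $1/4$ the first $6N$ excursions from the start of $J$ have labels that miss only $O(\sqrt\gamma N)$ light nodes.

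On the other hand, by the strong Markov property we may generate the run from independent i.i.d. sequences of excursions, one sequence for each starting state in $A$. The first $6N$ excursions form prefixes of these sequences. For small $\gamma$ this contradicts Lemma 6, so (6) is impossible.

Given $n$ and $m$, let $j$ be least with $\gamma2^jn/2\ge m$. For large $n$ we have $B\le4m/(\gamma n)\le2^{n/2}$. Hence $N\ge n/2$ and $m\le\gamma BN$. By Corollary 1, $\rho(n,m)\ge1+\gamma/B\ge1+\gamma^2n/(4m)$. ∎

**Corollary 4.** For large $n$ and $1/n\le\epsilon\le1/2$, the least $m$ with $\rho(n,m)\le1+\epsilon$ is $\Theta(n/\epsilon)$.

*Proof.* The upper bound is Theorem 2. For the lower bound, use Theorem 4 and monotonicity in $m$ if $\epsilon<\gamma_0$, and Corollaries 1 and 3 otherwise. ∎

### 4.5 On Adaptive Schedules for Unknown Rates

We now require one machine to serve all generating vectors.

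**Theorem 5.** For large $n$:

(a) If $n^2\le m\le2^n$, then $\rho^*(n,m)=\Theta(n/\log m)$.

(b) If $1/n\le\epsilon\le1/2$, the least $m$ with $\rho^*(n,m)\le1+\epsilon$ satisfies
$$\log_2m=\frac n2\log_2\frac1\epsilon\pm O\Big(n\log\log\frac4\epsilon\Big).$$

The proof shows that an adaptive schedule is essentially a list of static ones. Lemma 2 gives one direction, and the next lemma gives the other.

**Lemma 7.** Let $\mathcal S_1,\dots,\mathcal S_M$ be components with at most $\ell$ states each. Let $0<\epsilon\le1$ and $K=\lceil\epsilon^{-1}\ln(2M)\rceil$. Some schedule with $MK(\ell+n)$ states costs at most $(1+2\epsilon)\min_j\mathrm{cost}(\mathcal S_j,\pi)$ for every $\pi$.

*Proof.* Let $\omega_i^j$ be the waiting times of $\mathcal S_j$, and put $W=2\max_{i,j}\omega_i^j$. The following machine has a small parameter $\delta$ and a large parameter $H$, neither of which affects its size.

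> **Algorithm 1: Select.** Keep an index $j$ and a counter $k\in\{0,\dots,K-1\}$. With probability $1-\delta$, make one step of $\mathcal S_j$. Otherwise perform a *test*:
> 1. Probe a uniform node $i$ twice in a row. Let $\xi$ be the number of items found by the second probe.
> 2. Declare the test *successful* with probability $\min(\xi,H)/H$.
> 3. If it is successful, increase $k$ by one with probability $\omega_i^j/W$, and reset $k$ to $0$ with the remaining probability.
> 4. If $k$ has reached $K$, reset it to $0$ and advance $j$ cyclically.
> 5. Restart $\mathcal S_j$ from its stationary distribution.

Besides $j$ and $k$, the machine stores either a state of $\mathcal S_j$ or the node under test. This gives the stated size.

The second probe finds exactly one step's worth of items. So the successful tests name i.i.d. nodes, with probabilities proportional to $\pi'_i=\mathbb E[\min(\xi,H)\mid i]$. Since $\mathbb E[\xi^2\mid i]\le2\pi_i$, we have $(1-2/H)\pi_i\le\pi'_i\le\pi_i$. A successful test increases $k$ with probability
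$$a_j=\frac{\mathrm{cost}(\mathcal S_j,\pi')}{W\sum_i\pi'_i}\le\frac12 .$$

A stay at index $j$ lasts $\sum_{h=1}^Ka_j^{-h}\in[a_j^{-K},2a_j^{-K}]$ successful tests on average. The times between successful tests are i.i.d. Hence the long-run fraction of time at $j$ satisfies $\theta_j\le2(a_{\min}/a_j)^K$. By Jensen's inequality,
$$\sum_j\theta_ja_j\le\Big(\sum_j\theta_ja_j^K\Big)^{1/K}\le(2M)^{1/K}a_{\min}\le e^\epsilon a_{\min}.\tag{8}$$

It remains to account for the tests. Outside a test, the state of $\mathcal S_j$ is stationary given $j$. So the next $L$ probes are within total variation distance $L\delta$ of those of $\mathcal S_j$. Tests occupy a fraction $O(\delta)$ of the time.

From any state, any given node is probed within $\ell+1$ steps with probability bounded below independently of $\pi$ and $\delta\le1/2$. Waiting times therefore have uniformly geometric tails. It follows that the average waiting time of node $i$ is at most $\sum_j\theta_j\omega_i^j+o(1)$ as $\delta\to0$, uniformly in $\pi$. Counting $i$-free intervals by their left ends shows that this also bounds the average of $\mathbb E[\tau_i]$.

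Since $\omega_i^j\ge1$ and $e^\epsilon<1+2\epsilon$, the lemma follows from (8) for small $\delta$ and large $H$. ∎

We next construct two lists, one coarse and one fine.

**Lemma 8.** For $1\le g\le n$ there is a list of at most $4^g$ memoryless schedules such that, for every $\pi$, one of them costs at most $4\lceil n/g\rceil\,\mathrm{opt}(\pi)$.

*Proof.* Split the nodes into $g$ nonempty blocks $U_r$ of size at most $\lceil n/g\rceil$. There are $\binom{2g}g$ vectors $(k_r)$ of positive integers with sum at most $2g$. For each, list the schedule that picks a block with probability proportional to $k_r$ and then a uniform node in it.

Scale so that $S=1$, and take $k_r=\lceil g\,s(U_r)\rceil$. Then $p_i\ge s_i/(2\lceil n/g\rceil)$. The cost $\sum_is_i^2/p_i$ is at most $2\lceil n/g\rceil$, while $\mathrm{opt}(\pi)\ge1/2$. ∎

**Lemma 9.** Let $0<\epsilon\le1$, $\ell=\lceil5n/\epsilon\rceil$ and $\Lambda=3\epsilon^{-1/2}\ln(3\ell/n)$. There is a list of at most $(e(1+\Lambda))^n$ cyclic schedules of period $\ell$ such that, for every $\pi$, one of them costs at most $(1+5\epsilon)\,\mathrm{opt}(\pi)$.

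*Proof.* For each nonnegative integer vector $k$ with $\sum_ik_i\le n\Lambda$, put $z'_i=\ell^{-3}e^{k_i\sqrt\epsilon}$. List a schedule of period $\ell$ that minimizes the *quadratic* objective $\sum_iz'_i\omega_i^2$. There are $\binom{\lfloor n\Lambda\rfloor+n}n\le(e(1+\Lambda))^n$ such vectors.

Scale so that $S=1$, which gives $\frac12\le\mathrm{opt}(\pi)\le1$. Let $\omega_i\le\ell$ be the waiting times of the period-$\ell$ schedule from Theorem 2. Put
$$\hat\pi_i=\pi_i+\ell^{-2},\qquad w_i=\hat\pi_i\omega_i,\qquad z_i=\hat\pi_i/\omega_i\ge\ell^{-3}.$$
Then $\sum_iw_i\le(1+\epsilon)\mathrm{opt}(\pi)+n/\ell\le(1+2\epsilon)\mathrm{opt}(\pi)\le3$. Also $\sum_i1/\omega_i\le2$ by (2). The AM–GM inequality gives $z_i^{1/3}\le(w_i+2/\omega_i)/3$, so $\sum_iz_i^{1/3}\le3$.

Let $k_i=\lfloor\epsilon^{-1/2}\ln(\ell^3z_i)\rfloor$. By concavity of the logarithm, $\sum_ik_i\le n\Lambda$. Let $\omega'$ be the waiting times of the schedule listed for $k$. Using AM–GM and then the minimality of $\omega'$,
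$$\sum_i\pi_i\omega'_i\le\frac12\sum_i\Big(\frac{\hat\pi_i^2}{z'_i}+z'_i\omega_i'^2\Big)\le\frac12\sum_i\Big(\frac{\hat\pi_i^2}{z'_i}+z'_i\omega_i^2\Big)=\sum_i\frac{w_i}2\Big(\frac{z_i}{z'_i}+\frac{z'_i}{z_i}\Big).$$
Since $|\ln(z_i/z'_i)|\le\sqrt\epsilon$, this is at most $\cosh(\sqrt\epsilon)\sum_iw_i\le(1+\epsilon)(1+2\epsilon)\,\mathrm{opt}(\pi)$. ∎

*Proof of Theorem 5.* For the upper bound in (a), apply Lemma 7 with $\epsilon=1$ to the list of Lemma 8 with $g=\lceil\frac18\log_2m\rceil$. The machine has $O(m^{3/4}\log m)\le m$ states and ratio at most $12\lceil n/g\rceil$.

For the upper bound in (b), apply Lemma 7 to the list of Lemma 9, using $\epsilon/10$ in both. Then $\log_2M\le\frac n2\log_2\frac1\epsilon+O(n\log\log\frac4\epsilon)$. The factor $K(\ell+n)$ adds only $O(\log n)$ bits.

For the lower bounds, suppose an $m$-state schedule has ratio at most $R$ on every generating vector. Its silent version has at most $m$ components; let $p^j$ be their frequency vectors. Apply Lemma 2 to this one schedule with $\pi_i=s_i^2$, and use (2) and Lemma 1. For every positive probability vector $s$ we obtain
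$$\min_j\sum_i\frac{s_i^2}{p_i^j}\le R\Big(1+2\sum_is_i^2\Big).\tag{9}$$

For (a), let $k=\lfloor8\ln m\rfloor+1$. We may assume $k\le n$, since otherwise $R\ge1$ suffices. For each $j$, at most $n/4$ nodes have $p_i^j>4/n$. By Hoeffding's inequality, they make up at least half of a random $k$-set $U$ with probability at most $e^{-k/8}<1/m$. So some $U$ avoids this event for all $j$. Let $s$ tend to the uniform distribution on $U$. Then (9) gives $n/(8k)\le3R$, so $R=\Omega(n/\log m)$.

For (b), we may take $R\le1+2\epsilon$. A uniform point of the probability simplex has $\mathbb E[\sum_is_i^2]=2/(n+1)$. So at least half of the simplex satisfies $\sum_is_i^2\le4/n\le4\epsilon$. For each such $s$, Cauchy–Schwarz and (9) give a $j$ with
$$\|s-p^j\|_1^2\le\sum_i\frac{(s_i-p_i^j)^2}{p_i^j}=\sum_i\frac{s_i^2}{p_i^j}-1\le18\epsilon .$$
Project onto the first $n-1$ coordinates. There the simplex has volume $1/(n-1)!$, and an $\ell_1$-ball of radius $r$ has volume $(2r)^{n-1}/(n-1)!$. Hence $m\,(72\epsilon)^{(n-1)/2}\ge\frac12$, which gives $\log_2m\ge\frac n2\log_2\frac1\epsilon-O(n)$. ∎
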